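\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Exact second-order conditions for calm local minimax points under coupled conic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma and Ye obtained second-order conditions for calm local minimax points of problems with coupled constraints. Their general theorem needs a strong epi-differentiability property, and its explicit form is limited to smooth equations and inequalities. We characterize second-order growth, and compute its modulus, for nonsmooth objectives and coupled conic constraints, including second-order cone and semidefinite constraints. The only constraint qualifications are error bounds. If the cone of one player is polyhedral, parabolic arcs give an exact test. On the other hand, every pointed nonpolyhedral closed convex cone with nonempty interior gives rise to a problem that passes this test strictly at a point which is not even a local minimax point. For arbitrary closed convex cones we prove that a different multiplier condition, which involves two responses of the maximizer, is exact.

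\medskip
\noindent{\bf Key words.} Minimax problem, Coupled constraints, Conic constraints, Calmness, Second-order growth, No-gap optimality condition
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{mm}\tag{Min-Max}
\min_{x\in X}\max_{y\in Y(x)}f(x,y),
\end{equation}
in which $X\subseteq\R^n$ and $Y(x)\subseteq\R^m$ are closed sets and $f$ need not be smooth, convex or concave. Constraints on $y$ that depend on $x$ occur, for instance, in adversarial resource allocation \cite{THZ}. We study a feasible point $(\bar x,\bar y)$, normalized so that $(\bar x,\bar y)=(0,0)$ and $f(0,0)=0$.

Following Jin, Netrapalli and Jordan \cite{JNJ} and Dai and Zhang \cite{DZ}, the origin is a local minimax point if $y=0$ is a local maximizer of $f(0,\cdot)$ on $Y(0)$, and each $x\in X$ near $0$ has a response $y\in Y(x)$ with $f(x,y)\ge0$ and $\|y\|\le\tau(\|x\|)$. Here $\tau(\delta)\to0$ as $\delta\downarrow0$. Ma, Yao, Ye and Zhang \cite{MYYZ} call the point calm if $\tau$ can be taken linear. For constant $Y$ they proved second-order conditions that cover conic constraints; see also \cite{JC} for nonsmooth uncoupled problems. For coupled constraints, \cite{DZ} assumes the Jacobian uniqueness conditions.

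Our starting point is the theorem of Ma and Ye \cite[Theorem 4.2]{MY} for coupled constraints and twice semidifferentiable $f$. Three of its hypotheses are restrictive. Its multiplier hypothesis makes the semiderivative of $f$ linear. Its calmness hypothesis on $Y$, as formulated in \cite[Definition 2.4]{MY}, makes $\bar y$ isolated in $Y(\bar x)$. Its sufficient condition requires strong twice epi-differentiability of the indicator of $\gph Y$, which can fail for two linear inequalities. The explicit version \cite[Theorem 5.2]{MY} treats smooth equations and inequalities under the Mangasarian--Fromovitz constraint qualification (MFCQ), and its sufficient part adds a strong second-order condition on the inner problem.

A related line of work tests optimality along parabolic arcs $tu+\frac12t^2w$ \cite{BZ,BCS,BS}. For generalized semi-infinite programs, R\"uckmann and Shapiro \cite{RS} obtained no-gap conditions under assumptions that make the inner value function second-order epi-regular. Parabolic conditions for bilevel programs appear in \cite{KP,LXZ,MZ}. With a conic inner problem, epi-regularity of the value function is lost in very simple cases, so a different argument is needed.

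To describe our results, take $C^2$ data and
\[
X=\{x\mid\phi(x)\in C\},\qquad Y(x)=\{y\mid\varphi(x,y)\in D\},
\]
where $C,D$ are closed convex cones and $\phi,\varphi$ vanish at the origin. Assume metric subregularity for $X$ and Robinson stability for $Y$, and put $L_{\max}=f-\langle\beta,\varphi\rangle$. The parabolic test asks that for each unit tangent $u$ and each second-order tangent $w$ to $X$ there be a feasible direction $h$, bounded independently of $(u,w)$, such that either $\nabla f^T(u,h)>0$, or $\nabla f^T(u,h)=0$ and
\begin{equation}\label{intro}
\nabla_xL_{\max}^Tw+\nabla^2L_{\max}((u,h),(u,h))\ge\mu
\end{equation}
for all inner multipliers $\beta$ with $\nabla_xL_{\max}^Tu=0$. Our contributions are the following.
\begin{itemize}
\item If $C$ or $D$ is polyhedral, the supremum of the admissible $\mu$ in \eqref{intro} is exactly the modulus of second-order growth in $x$ (Theorem \ref{dual}). No concavity, uniqueness of multipliers or inner second-order condition is needed for this equality. The underlying Theorem \ref{main} allows nonsmooth data and finite unions of cones.
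\item Polyhedrality cannot be dropped. For every pointed nonpolyhedral closed convex cone $K$ with nonempty interior, the test fails to be sufficient with $C=K\times\R_+$ and $D=K$, even for linear constraint maps and a convex--concave quadratic objective (Theorem \ref{failure}).
\item For arbitrary $C$ and $D$, and Lipschitz twice semidifferentiable data, we give a multiplier condition that is necessary and sufficient for second-order growth (Theorem \ref{two}). It uses none of the three hypotheses of \cite[Theorem 4.2]{MY} listed above.
\end{itemize}
We also derive \cite[Theorem 4.2]{MY} from an elementary formula valid for arbitrary constraints, and show that the order of quantifiers in \cite[Theorem 5.2(a)]{MY} needs correction.

Section \ref{prelim} collects the tools, and Section \ref{concepts} defines the growth moduli. Section \ref{general} treats nonsmooth problems, Section \ref{conic} treats conic systems, and Section \ref{end} concludes.

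\section{Notations and Preliminaries}\label{prelim}
{\bf Notations:} $\B$ is the closed Euclidean unit ball, $K^\circ$ is the polar of a cone $K$, and $\delta_S$ is the indicator of $S$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Derivatives and tangent sets are taken at the origin unless a base point is shown. Thus $d\in T_S$ means that $t_kd+o(t_k)\in S$ for some $t_k\downarrow0$, and $e\in T^2_S(d)$ means that $t_kd+\frac12t_k^2e+o(t_k^2)\in S$ for some $t_k\downarrow 0$. We write $DY(u):=\{h\mid(u,h)\in T_{\gph Y}\}$.

Let $\psi(0)=0$. The function $\psi$ is twice semidifferentiable at $0$ if
\[
\psi(d)=\dd\psi(d)+\tfrac12\dd^2\psi(d)+o(\|d\|^2),
\]
where $\dd\psi$ and $\dd^2\psi$ are finite, continuous and positively homogeneous of degrees one and two \cite[Exercise 13.7]{RW}. Its directional and parabolic derivatives are
\[
\psi'(d):=\lim_{t\downarrow0}\frac{\psi(td)}t,\qquad
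\psi''(d;e):=\lim_{t\downarrow0}\frac{\psi(td+\frac12t^2e)-t\psi'(d)}{\frac12t^2}.
\]
When both exist and are finite, we combine them into
\[
\Delta\psi(d;e):=\lim_{t\downarrow0}\frac{\psi(td+\frac12t^2e)}{\frac12t^2}
=\begin{cases}\infty,&\psi'(d)>0,\\ \psi''(d;e),&\psi'(d)=0,\\-\infty,&\psi'(d)<0.\end{cases}
\]

We use two standard facts repeatedly. First, a continuous selection of finitely many affine functions $a_i$ on $\R^\nu$ has the form $\max_j\min_{i\in I_j}a_i$ \cite[Proposition 2.2.2]{Sch}; such functions are called piecewise affine. Second, $\sup\inf=\inf\sup$ for a continuous concave--convex function on a product of convex sets, one of which is compact (the minimax theorem \cite{Sion}).

\begin{definition}[second-order models]
Let $\psi:\R^\nu\to\R$ be Lipschitz near $0$ with $\psi(0)=0$. A function $\Psi:\R^\nu\times\R\to\R$ is a model of $\psi$ at $d$ if
\[
\psi(td')=t\Psi(d',t)+o(t^2)\quad\text{as }t\downarrow0,\ d'\to d.
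\]
We write $\psi\in\mathcal A$ if $\psi$ has a piecewise affine model at every $d\in\R^\nu$. We write $\psi\in\mathcal C$ if at every $d$ it has a model that is a maximum of finitely many real-valued concave functions.
\end{definition}

Such models are locally Lipschitz and directionally differentiable, so
\begin{equation}\label{modelder}
\psi'(d)=\Psi(d,0),\qquad\psi''(d;e)=\Psi'((d,0);(e,2)).
\end{equation}

\begin{proposition}[calculus of models]\label{calc}
\begin{itemize}
\item[(i)] $\mathcal A=-\mathcal A\subseteq\mathcal C$. Both classes are closed under sums, nonnegative multiples, finite maxima and finite minima.
\item[(ii)] If $\psi(0)=0$ and $\psi$ is piecewise $C^2$, that is, a continuous selection of finitely many $C^2$ functions near $0$, then $\psi\in\mathcal A$.
\item[(iii)] If the components of $G$ belong to $\mathcal A$ and $p$ is real-valued, concave and positively homogeneous, then $p\circ G\in\mathcal C$.
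\end{itemize}
\end{proposition}
\begin{proof}
(i) Apply each operation to the models, and use the max--min representation and the distributive laws.

(ii) The uniform expansion needed here is the gph-regularity of \cite[Proposition 2.12]{LXZ}; we include a short proof. We may assume that the pieces $\psi_1,\dots,\psi_N$ vanish at $0$. The function $\psi$ is Lipschitz near $0$ and directionally differentiable \cite[Section 4.1]{Sch}. Fix $d$. For small $t>0$ and $d'$ near $d$, only indices in $I:=\{i\mid\nabla\psi_i^Td=\psi'(d)\}$ can be selected at $td'$.

Put $a_i(e):=\nabla\psi_i^Te+\nabla^2\psi_i(d,d)$, and let $q_t(e)$ be the quotient defining $\psi''(d;e)$. Given $\varepsilon>0$, Taylor's formula gives $\delta>0$ such that $q_t(e)$ is within $\varepsilon$ of $\{a_i(e)\}_{i\in I}$ whenever $0<t(1+\|e\|)<\delta$. For fixed $e$, the values $q_t(e)$ over this range of $t$ form an interval, whose length is therefore at most $2N\varepsilon$. Hence $\psi''(d;e)$ exists, belongs to $\{a_i(e)\}_{i\in I}$, and is within $2N\varepsilon$ of all these values. Since $\psi''(d;\cdot)$ is Lipschitz, it equals $\max_j\min_{i\in I_j}a_i$ with $I_j\subseteq I$. Substituting $e=2(d'-d)/t$ gives the model
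\[
\Psi(d',t)=\max_j\min_{i\in I_j}\{\nabla\psi_i^Td'+\tfrac t2\nabla^2\psi_i(d,d)\}.
\]

(iii) If $\Gamma$ is a piecewise affine model of $G$, then $p\circ\Gamma$ is a model of $p\circ G$. Cover the space by finitely many polyhedra $\Pi_j$ on which $\Gamma$ agrees with affine maps $\Gamma_j$. If $\lambda$ exceeds the Lipschitz moduli of all $p\circ\Gamma_j-p\circ\Gamma$, then $p\circ\Gamma=\max_j\{p\circ\Gamma_j-\lambda\dist(\cdot,\Pi_j)\}$. Each term is concave.
\end{proof}

Let $G$ be piecewise $C^2$ with $G(0)=0$. It follows that $-\dist(G(\cdot),D)\in\mathcal C$ whenever $D$ is a finite union of closed convex cones. If these cones are polyhedral and distance is measured in the maximum norm, this function belongs to $\mathcal A$.

The next lemma replaces epi-regularity. It passes from positivity along rays to positivity on a neighborhood by using rays issued from nearby base points as well.

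\begin{lemma}[from rays to neighborhoods]\label{rays}
Let $F:\R^n\times\R\to\R$ be a finite maximum of real-valued concave functions, or a finite minimum of real-valued convex functions. Let $U\subseteq\R^n$ be open, and suppose that
\begin{equation}\label{ray}
\liminf_{t\downarrow0}F(u+tv,t)/t>0\qquad\forall u\in U,\ v\in\R^n.
\end{equation}
Then each point of $U\times\{0\}$ has a neighborhood on which $F(u,t)>0$ whenever $t>0$.
\end{lemma}
\begin{proof}
Call a sequence $p_k=(u_k,t_k)$ bad if $t_k>0$, $F(p_k)\le0$, and $p_k$ converges to some $p\in U\times\{0\}$. Then $F(p)=0$ by continuity and \eqref{ray}. We show that no bad sequence exists.

If $F=\min_jF_j$ with $F_j$ convex, some $F_j$ is nonpositive at infinitely many $p_k$, and hence at $p$. Then $F\le0$ on a segment $[p,p_k]$, contrary to \eqref{ray}.

Let $F=\max_jF_j$ with $F_j$ concave. Among all bad sequences, with any limit in $U\times\{0\}$, take one whose affine hull $A$ has the least dimension. Its limit $p$ lies in $A$. Pass to a subsequence such that $(p_k-p)/\|p_k-p\|\to e$ and $s_k:=\langle p_k-p,e\rangle>0$. Then $e_k:=(p_k-p)/s_k\to e$. Since $F$ is locally Lipschitz, $F(p+s_ke)\le o(s_k)$. By \eqref{ray}, the last coordinate of $e$ is zero.

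Choose $s>0$ so small that $p+se\in U\times\{0\}$ and that every $F_j$ which is negative at $p$ is negative at $p+se$. Put $q_k:=p+se_k$. These pieces are negative at $q_k$ for large $k$. Every other piece has $F_j(p)=0$, and for $s_k<s$ concavity gives
\[
0\ge F_j(p_k)\ge(1-s_k/s)F_j(p)+(s_k/s)F_j(q_k)=(s_k/s)F_j(q_k).
\]
So a tail of $(q_k)$ is a bad sequence with limit $p+se$. It lies in $A\cap\{q\mid\langle q-p,e\rangle=s\}$. This affine set does not contain $p$, so its dimension is smaller than that of $A$, a contradiction.
\end{proof}

\section{Concepts of optimality and growth}\label{concepts}
For $\kappa>0$ put $V_\kappa(x):=\sup\{f(x,y)\mid y\in Y(x),\ \|y\|\le\kappa\|x\|\}$. We use calm local minimax points in the equivalent form of \cite[Proposition 3.1]{MY}, with suprema in place of maxima.

\begin{definition}[calm local minimax point, second-order growth]
The origin is a calm local minimax point of \eqref{mm} if, for some $\kappa>0$,
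\[
f(0,y)\le0\le V_\kappa(x)
\]
for all $x\in X$ and $y\in Y(0)$ near $0$. Second-order growth holds if, for some $\kappa,\varepsilon>0$, we have $f(0,y)\le-\varepsilon\|y\|^2$ and $V_\kappa(x)\ge\varepsilon\|x\|^2$ for all such $x,y$.
\end{definition}

The inner and outer growth moduli are
\[
\eta:=\limsup_{\substack{y\to0\\y\in Y(0)\setminus\{0\}}}\frac{2f(0,y)}{\|y\|^2},\qquad
\gamma:=\sup_{\kappa>0}\gamma_\kappa,\quad\text{where }
\gamma_\kappa:=\liminf_{\substack{x\to0\\x\in X\setminus\{0\}}}\frac{2V_\kappa(x)}{\|x\|^2}.
\]
At a calm local minimax point, $\eta\le0\le\gamma_\kappa$ for some $\kappa$. Second-order growth holds if and only if $\eta<0<\gamma$. If $y=0$ is any local maximizer, strict or not, then $\gamma>0$ implies that the origin is a calm local minimax point. The number $\eta$ belongs to an ordinary maximization problem, so our task is to compute $\gamma$.

Except in Proposition \ref{abstract}, we assume the following error bounds.
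\begin{itemize}
\item[(E)] Near the origin, $X=\{r=0\}$ and $\gph Y=\{g=0\}$ for functions $r,g\ge0$, the functions $f,r,g$ are Lipschitz with modulus $\ell>0$, and for some $c>0$
\[
\dist(x,X)\le c\,r(x),\qquad\dist(y,Y(x))\le c\,g(x,y).
\]
\end{itemize}
Fix any $M\ge c\ell$. The function $P:=f-Mg$ has Lipschitz modulus $\ell_P:=(1+M)\ell$ near the origin. The next lemma adapts Clarke's exact penalization \cite[Proposition 2.4.3]{Cl}.

\begin{lemma}[exact penalization]\label{pen}
Assume (E).
\begin{itemize}
\item[(i)] For $(x,y)$ near the origin there is $y'\in Y(x)$ with $\|y'-y\|\le c\,g(x,y)$ and $f(x,y')\ge P(x,y)$.
\item[(ii)] We have $\gamma=\sup_{\kappa>0}\tilde\gamma_\kappa$, where
\[
\tilde\gamma_\kappa:=\liminf_{x\to0,\ x\ne0}\frac2{\|x\|^2}\max_{\|y\|\le\kappa\|x\|}\{P(x,y)+\kappa r(x)\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take a point of $Y(x)$ nearest to $y$. If $\|y\|\le\kappa\|x\|$, then $\|y'\|\le\kappa'\|x\|$ with $\kappa':=\kappa+c\ell(1+\kappa)$. Restricting $x$ to $X$ gives $\tilde\gamma_\kappa\le\gamma_{\kappa'}$.

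Conversely, let $\mu<\gamma_\kappa$ be real. For $x$ near $0$, let $x'$ be a nearest point of $X$. Then $\|x'\|\le2\|x\|$ and $\|x-x'\|\le c\,r(x)$. There is $y\in Y(x')$ with $\|y\|\le\kappa\|x'\|$ and $P(x',y)\ge\frac\mu2\|x'\|^2$; take $y=0$ if $x'=0$. Near the origin, $P(\cdot,y)-\frac\mu2\|\cdot\|^2$ has Lipschitz modulus at most $\ell_P+1$. Hence $P(x,y)+c(\ell_P+1)r(x)\ge\frac\mu2\|x\|^2$, and $\tilde\gamma_{\kappa''}\ge\mu$ for $\kappa'':=\max\{2\kappa,c(\ell_P+1)\}$.
\end{proof}

\section{Optimality conditions for the nonsmooth problem}\label{general}
We first record an elementary formula that needs no assumption on the constraints and explains the hypotheses of \cite{MY}. Recall that $\sigma_k$ epi-converges to $\sigma$ if, for every $h$, we have $\liminf\sigma_k(h_k)\ge\sigma(h)$ for all $h_k\to h$, and $\sigma_k(h_k)\to\sigma(h)$ for some $h_k\to h$. Every sequence of extended-real-valued functions on $\R^m$ has an epi-convergent subsequence, the limit $\sigma\equiv\infty$ being allowed \cite[Theorem 7.6]{RW}.

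\begin{proposition}[arbitrary constraints]\label{abstract}
Let $f$ be twice semidifferentiable at the origin. For $u\in T_X$, let $\Sigma(u)$ consist of all epi-limits of sequences
\[
\sigma_k(h):=\delta_{\gph Y}(t_ku_k,t_kh)-\frac{2\,\dd f(u_k,h)}{t_k},\qquad t_k\downarrow0,\ u_k\to u,\ t_ku_k\in X.
\]
If $\gamma_\kappa>-\infty$, then for every unit $u\in T_X$ and $\sigma\in\Sigma(u)$ there is $h\in\kappa\B$ with $\dd^2f(u,h)-\sigma(h)\ge\gamma_\kappa$. Moreover,
\[
\gamma=\inf_{u\in T_X,\,\|u\|=1}\ \inf_{\sigma\in\Sigma(u)}\ \sup_h\{\dd^2f(u,h)-\sigma(h)\},
\]
and the infima are attained if $\gamma<\infty$.
\end{proposition}
\begin{proof}
If $h_k\to h$ and $t_kh_k\in Y(t_ku_k)$, then
\begin{equation}\label{ident}
2f(t_ku_k,t_kh_k)/t_k^2=\dd^2f(u,h)-\sigma_k(h_k)+o(1).
\end{equation}
Given a sequence defining $\sigma$, choose feasible $h_k$ with $\|h_k\|\le\kappa\|u_k\|$ for which the lower limit of the left side is at least $\gamma_\kappa$. A cluster point $h$ proves the first assertion, and with it the inequality ``$\le$''.

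If $\gamma<\infty$, take real numbers $\mu_k>\gamma$ tending to $\gamma$. Choose $x_k\in X$ with $0<t_k:=\|x_k\|<1/k$ and $2V_k(x_k)<\mu_kt_k^2$. Along a subsequence, $u_k:=x_k/t_k\to u$ and $\sigma_k$ epi-converges to some $\sigma$. If $\sigma(h)<\infty$, take $h_k\to h$ with $\sigma_k(h_k)\to\sigma(h)$. For large $k$ we have $t_kh_k\in Y(x_k)$ and $\|h_k\|\le k$. So \eqref{ident} gives $\dd^2f(u,h)-\sigma(h)\le\gamma$.
\end{proof}

In \cite[Theorem 4.2]{MY} one has $\dd f=\langle(v,0)+\xi,\cdot\rangle$, and the curvature term used in its proof is
\[
\omega(h):=\dd^2\delta_X(0;-v)(u)-\dd^2\delta_{\gph Y}(0;\xi)(u,h).
\]
Here $\dd^2\delta_S(0;\xi)(d)$ is the lower limit of $-2\langle\xi,d'\rangle/t$ as $t\downarrow0$ and $d'\to d$ with $td'\in S$. For critical $u$, a sequence realizing the first term yields some $\sigma\in\Sigma(u)$ with $-\sigma\le\omega$. Strong twice epi-differentiability yields $-\sigma(h)\ge\omega(h)$ for every $\sigma\in\Sigma(u)$ and every critical $h$. For noncritical $u$, semidifferentiability of $Y$ makes each $\sigma$ equal to $-\infty$ somewhere. Thus both outer conditions of that theorem follow from Proposition \ref{abstract}.

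Those hypotheses therefore reduce $\Sigma(u)$ to a single curvature term. This is already impossible for $X=\R^2$, $Y(x)=\{y\mid y\le-|x_2|\}$ and $f=y$: the choices $u_k=(1,at_k)$ give $\sigma(0)=2|a|$ for any $a\in\R$. Parabolic arcs account for this dependence. For $h\in DY(u)$ define
\[
S(u,w,h):=\sup\{\Delta f((u,h);(w,z))\mid(w,z)\in T^2_{\gph Y}(u,h)\},
\]
and put
\[
\theta_\kappa:=\inf_{\substack{u\in T_X,\ \|u\|=1\\w\in T_X^2(u)}}\ \sup_{h\in DY(u)\cap\kappa\B}S(u,w,h),\qquad\theta:=\sup_{\kappa>0}\theta_\kappa.
\]

\begin{lemma}[responses to a parabolic arc]\label{resp}
Assume (E) and $f,-g\in\mathcal C$. Let $h\in DY(u)$ and $w\in\R^n$.
\begin{itemize}
\item[(i)] $S(u,w,h)=\sup_{z\in\R^m}\Delta P((u,h);(w,z))$.
\item[(ii)] If $t_k\downarrow0$, $x_k=t_ku+\frac12t_k^2w+o(t_k^2)$, $y_k\in Y(x_k)$ and $y_k/t_k\to h$, then $\limsup_k2f(x_k,y_k)/t_k^2\le S(u,w,h)$.
\end{itemize}
\end{lemma}
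\begin{proof}
Put $d:=(u,h)$. Since $d\in T_{\gph Y}$, we have $g'(d)=0$.

(i) If $(w,z)\in T^2_{\gph Y}(d)$, then $g''(d;(w,z))=0$, so $\Delta P$ and $\Delta f$ agree there. For arbitrary $z$, the function $g$ is $O(t^2)$ along $td+\frac12t^2(w,z)$. Lemma \ref{pen}(i) gives points $th+\frac12t^2z_t\in Y(tu+\frac12t^2w)$, with $z_t$ bounded, at which $f$ is at least the value of $P$ on that arc. A cluster point $z'$ of $z_t$ satisfies $(w,z')\in T^2_{\gph Y}(d)$ and $\Delta f(d;(w,z'))\ge\Delta P(d;(w,z))$.

(ii) Suppose that $f(x_k,y_k)\ge\frac\mu2t_k^2$ along a subsequence, with $\mu$ real. Write
\[
d_k:=(u+\tfrac12t_kw,\ y_k/t_k)=d+\tfrac12t_k(w,z_k),
\]
where $z_k$ may be unbounded. Then $P(t_kd_k)\ge\frac\mu2t_k^2+o(t_k^2)$, so $P'(d)\ge0$. If $P'(d)>0$, then $S(u,w,h)=\infty$ by (i). Otherwise let $\Psi=\max_j\Psi_j$ be a model of $P$ at $d$ with concave pieces. Along a further subsequence one piece $\Psi_j$ is active at $(d_k,t_k)$, so $\Psi_j(d,0)=\Psi(d,0)=0$. By concavity and \eqref{modelder},
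\[
\tfrac\mu2t_k+o(t_k)\le\Psi_j(d_k,t_k)\le\Psi_j'((d,0);(d_k-d,t_k))\le\tfrac12t_kP''(d;(w,z_k)).
\]
Now (i) gives $S(u,w,h)\ge\mu$.
\end{proof}

\begin{theorem}[exact parabolic conditions]\label{main}
Assume (E) and $f,-g\in\mathcal C$.
\begin{itemize}
\item[(a)] We have $\eta=\sup\{S(0,0,h)\mid h\in DY(0),\ \|h\|=1\}$, and $\gamma_\kappa\le\theta_\kappa$ for all $\kappa$. In particular, at a calm local minimax point $\eta\le0\le\theta_\kappa$ for some $\kappa$.
\item[(b)] Suppose in addition that
\[
\text{\rm(I)}\ \ r\in\mathcal C,\qquad\text{or}\qquad\text{\rm(II)}\ \ f,g\in\mathcal A\ \text{ and }-r\in\mathcal C.
\]
Then $\gamma=\theta$. Hence the origin is a calm local minimax point with second-order growth if and only if $\eta<0<\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Lemma \ref{resp}(ii), with $x_k=0$ and $t_k=\|y_k\|$, gives ``$\le$'' in the formula for $\eta$. Conversely, take a unit $h\in DY(0)$ and any $z$. Lemma \ref{pen}(i) gives $y_t=th+O(t^2)\in Y(0)$ with $f(0,y_t)\ge P(0,th+\frac12t^2z)$. So $\eta\ge S(0,0,h)$ by Lemma \ref{resp}(i).

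Let $\gamma_\kappa>\mu$, let $u\in T_X$ be a unit vector, and let $w\in T_X^2(u)$. Take $x_k=t_ku+\frac12t_k^2w+o(t_k^2)\in X$, and $y_k\in Y(x_k)$ with $\|y_k\|\le\kappa\|x_k\|$ and $2f(x_k,y_k)\ge\mu\|x_k\|^2$. A cluster point $h$ of $y_k/t_k$ lies in $DY(u)\cap\kappa\B$, and $S(u,w,h)\ge\mu$ by Lemma \ref{resp}(ii). Thus $\theta_\kappa\ge\gamma_\kappa$.

(b) Let $\mu<\theta_\kappa$ be real. We must show that $\gamma\ge\mu$. By Lemma \ref{resp}(i) and rescaling, for every $u\in T_X\setminus\{0\}$ and $w\in T_X^2(u)$ there are $h,z$ with
\begin{equation}\label{hyp}
\|h\|\le\kappa\|u\|,\qquad\Delta P((u,h);(w,z))>\mu\|u\|^2.
\end{equation}
Fix $N>c\ell_P$ and put $R(x,y):=P(x,y)+Nr(x)$.

{\bf Step 1:} For all $u\in\R^n\setminus\{0\}$ and $w\in\R^n$ there are $h,z$ with
\begin{equation}\label{step1}
\|h\|\le2\kappa\|u\|,\qquad\Delta R((u,h);(w,z))>\mu\|u\|^2.
\end{equation}
Suppose first that $r'(u)=0$. Project $tu+\frac12t^2w$ onto $X$ and let $t\downarrow0$ along a suitable sequence. This shows that $u\in T_X$, and gives $w'\in T^2_X(u)$ with $\|w'-w\|\le c\,r''(u;w)$. Take $h,z$ from \eqref{hyp} for $(u,w')$. Then
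\[
\Delta R((u,h);(w,z))\ge\Delta P((u,h);(w',z))+(N-c\ell_P)r''(u;w)>\mu\|u\|^2.
\]
Since $r'$ vanishes on $T_X$, it also follows that every $u\in T_X$ admits $h$ with $\|h\|\le\kappa\|u\|$ and $P'(u,h)\ge0$; take $h=0$ if $u=0$.

If $r'(u)>0$, projecting $tu$ onto $X$ gives $u'\in T_X$ with $\|u'\|\le2\|u\|$ and $\|u'-u\|\le c\,r'(u)$. Choose $h$ as above for $u'$. Then $R'(u,h)\ge(N-c\ell_P)r'(u)>0$, so $\Delta R=\infty$ and \eqref{step1} holds.

{\bf Step 2:} We build a local model of the value function. Fix a unit vector $\bar u$ and $\varepsilon>0$. For each $h\in4\kappa\B$, obtain a model of $R$ at $(\bar u,h)$ by adding a model of $P$ at that point to $N$ times one fixed model of $r$ at $\bar u$. Use the types of models provided by (I) or (II). By compactness, there are finitely many such models $\Psi_i$, closed cubes $B_i\subseteq(4\kappa+1)\B$ whose interiors cover $4\kappa\B$, an open set $U\ni\bar u$ and $\delta>0$ such that
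\begin{equation}\label{approx}
|R(tu,th)-t\Psi_i(u,h,t)|\le\varepsilon t^2\qquad\forall u\in U,\ h\in B_i,\ 0<t<\delta.
\end{equation}
Shrink $U$ so that $0<\|u\|<2$ and $\mu\|u\|^2\ge\mu-\varepsilon$ on $U$. Define
\[
F(u,t):=\max_i\max_{h\in B_i}\Psi_i(u,h,t)-\tfrac12(\mu-4\varepsilon)t.
\]
In case (I), each $\Psi_i$ is a finite maximum of concave functions. Partial maximization over a cube preserves concavity, so $F$ is of the same type. In case (II), partial maximization of a piecewise affine function over a cube gives a piecewise affine function, by the max--min representation and linear programming. So $F$ is a piecewise affine function plus $N$ times the model of $r$, and is therefore a finite minimum of convex functions.

{\bf Step 3:} We apply Lemma \ref{rays}. Let $u\in U$ and $v\in\R^n$. Take $h,z$ from \eqref{step1} with $w=2v$, and choose $i$ with $h\in\operatorname{int}B_i$. Using \eqref{approx} at $(u+tv,h+\frac12tz)$, we obtain
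\[
\liminf_{t\downarrow0}\frac{F(u+tv,t)}t\ge\frac{\mu-\varepsilon}2-\varepsilon-\frac{\mu-4\varepsilon}2=\frac\varepsilon2>0.
\]
Hence $F(u,t)>0$ for all $(u,t)$ near $(\bar u,0)$ with $t>0$. For these $(u,t)$, \eqref{approx} yields
\[
\max_{\|h\|\le4\kappa+1}R(tu,th)\ge\tfrac12(\mu-6\varepsilon)t^2.
\]
By compactness of the unit sphere, this holds for all unit $u$ once $t>0$ is small. So $\tilde\gamma_{\kappa'}\ge\mu-6\varepsilon$ for $\kappa':=\max\{4\kappa+1,N\}$. Lemma \ref{pen}(ii) and $\varepsilon\downarrow0$ give $\gamma\ge\mu$.
\end{proof}

By Proposition \ref{calc}, case (I) covers objectives built by sums, maxima and minima from piecewise $C^2$ functions and from terms such as $-\|G\|$ and $\lambda_{\min}(G)$, where $G$ is piecewise $C^2$ and $G(0)=0$. The constraint maps may be piecewise $C^2$. The inner target set may be any finite union of closed convex cones, and the outer one any finite union of polyhedral cones. Case (II) exchanges the roles of the two target sets when $f$ is piecewise $C^2$.

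Case (I) lies outside the epi-regular framework of \cite{RS}. For example, $\max\{y\mid y\le-\|x\|\}=-\|x\|$. Along $x=tu+t^{3/2}v$ with $u,v$ orthonormal, this value falls below its parabolic expansion by $\frac12t^2+o(t^2)$.

\section{Set constrained systems}\label{conic}
Now let
\begin{equation}\label{sys}
X=\{x\mid\phi(x)\in C\},\qquad Y(x)=\{y\mid\varphi(x,y)\in D\},
\end{equation}
where $C,D$ are closed convex cones, $\phi(0)=0$ and $\varphi(0,0)=0$. Constraints with a $C^2$-cone reducible target set take this form locally \cite[Section 3.4.4]{BS}. This includes polyhedral, second-order cone and semidefinite constraints at any feasible point.

Throughout this section we assume (E) with $r=\dist(\phi,C)$ and $g=\dist(\varphi,D)$. The two error bounds are metric subregularity for $X$ and Robinson stability for $Y$, as in the first-order result \cite[Theorem 5.1]{MY}. Both follow from Robinson's constraint qualification, taken with respect to $y$ for the inner system \cite[Theorem 2.87]{BS}. Put
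\[
L_{\max}(\beta):=f-\langle\beta,\varphi\rangle,\qquad L(\alpha,\beta):=L_{\max}(\beta)+\langle\alpha,\phi\rangle,
\]
regarded as functions of $(x,y)$. We shall use that, for a closed convex cone $K$ and $M>0$,
\begin{equation}\label{support}
M\dist(v,K)=\max\{\langle\beta,v\rangle\mid\beta\in K^\circ\cap M\B\}.
\end{equation}

For $C^2$ data the error bounds give $T_X=\{u\mid\nabla\phi\,u\in C\}$ and $DY(u)=\{h\mid\nabla\varphi\,(u,h)\in D\}$. Define
\[
\Lambda:=\{\beta\in D^\circ\mid\nabla_yL_{\max}(\beta)=0\},\qquad
\Lambda(u):=\{\beta\in\Lambda\mid\nabla_xL_{\max}(\beta)^Tu=0\}.
\]
The parabolic test at level $\mu\in\R$ reads as follows.
\begin{itemize}
\item[$(P_\mu)$] There is $\kappa>0$ such that every unit $u\in T_X$ and every $w\in T^2_X(u)$ admit $h\in DY(u)\cap\kappa\B$ for which either $\nabla f^T(u,h)>0$, or $\nabla f^T(u,h)=0$ and
\[
\nabla_xL_{\max}(\beta)^Tw+\nabla^2L_{\max}(\beta)((u,h),(u,h))\ge\mu\qquad\forall\beta\in\Lambda(u).
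\]
\end{itemize}

\begin{theorem}[one polyhedral cone]\label{dual}
Let $f,\phi,\varphi$ be $C^2$. Then
\[
\eta=\sup\Big\{\inf_{\beta\in\Lambda}h^T\nabla^2_{yy}L_{\max}(\beta)h\ \Big|\ h\in DY(0),\ \nabla_yf^Th\ge0,\ \|h\|=1\Big\}.
\]
\begin{itemize}
\item[(a)] At a calm local minimax point, $\eta\le0$ and $(P_0)$ holds.
\item[(b)] If $C$ or $D$ is polyhedral, then $\gamma=\sup\{\mu\mid(P_\mu)\text{ holds}\}$. Thus second-order growth holds if and only if $\eta<0$ and $(P_\mu)$ holds for some $\mu>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $h\in DY(u)$ and $d=(u,h)$. If $\nabla f^Td\ne0$, then $S(u,w,h)=\pm\infty$ according to its sign. Suppose that $\nabla f^Td=0$. We use the duality argument familiar from sensitivity analysis \cite[Section 4.7]{BS}. Differentiating the support function \eqref{support} at $\nabla\varphi\,d\in D$ gives
\[
P''(d;(w,z))=\min_{\beta\in D^\circ\cap M\B,\ \beta\perp\nabla\varphi\,d}\{\nabla L_{\max}(\beta)^T(w,z)+\nabla^2L_{\max}(\beta)(d,d)\}.
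\]
By the minimax theorem, taking the supremum over $z$ restricts $\beta$ to $\Lambda$. For $\beta\in\Lambda$ we have $\nabla_xL_{\max}(\beta)^Tu=-\langle\beta,\nabla\varphi\,d\rangle$. Lemma \ref{resp}(i) holds for every $M\ge c\ell$, so letting $M\to\infty$ yields
\begin{equation}\label{S}
S(u,w,h)=\inf_{\beta\in\Lambda(u)}\{\nabla_xL_{\max}(\beta)^Tw+\nabla^2L_{\max}(\beta)(d,d)\}.
\end{equation}
Hence $\theta=\sup\{\mu\mid(P_\mu)\text{ holds}\}$. The formula for $\eta$ follows from Theorem \ref{main}(a), because $\Lambda=\emptyset$ whenever $\nabla_yf^Th>0$ for some $h\in DY(0)$.

The right side of \eqref{S} is upper semicontinuous in $h$, so it attains its supremum on nonempty compact sets. Thus $\theta_\kappa\ge0$ implies $(P_0)$, which proves (a). For (b), measure the distance to the polyhedral cone in the maximum norm. This preserves (E) and does not change $\theta$. Apply Theorem \ref{main}(b), in case (I) if $C$ is polyhedral and in case (II) if $D$ is.
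\end{proof}

The response $h$ must be allowed to depend on $w$. The necessary condition of \cite[Theorem 5.2(a)]{MY} instead asserts, for each critical $u$, that one critical $h$ has the following property: every $\beta\in\Lambda(u)$ can be completed to a multiplier $(\alpha,\beta)$ with $\nabla^2L(\alpha,\beta)((u,h),(u,h))\ge0$. This can fail even under second-order growth.

\begin{example}
Let $f=y_2+\frac12x_1^2-\frac14y_1^2$, $C=D=\R^2_-$, and
\[
\phi=(x_2-x_1^2,\ -x_2-x_1^2),\qquad\varphi=(y_2-x_2+x_1y_1,\ y_2+x_2-x_1y_1).
\]
The outer system is metrically subregular and the inner one satisfies MFCQ. Clearly $\eta<0$. For $x\in X\setminus\{0\}$, the response $y=(x_2/x_1,0)$ has $\|y\|\le|x_1|$ and $f(x,y)\ge\frac14x_1^2$. So second-order growth holds.

For $u=(1,0)$, the critical responses are $h=(h_1,0)$ and $\Lambda(u)$ is the unit simplex. At either vertex $\beta$, the equation $\nabla L(\alpha,\beta)=0$ with $\alpha\ge0$ forces $\alpha_1+\alpha_2\ge1$. Given $h$, choose a vertex with $(\beta_1-\beta_2)h_1\ge0$. Then
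\[
\nabla^2L(\alpha,\beta)((u,h),(u,h))=1-\tfrac12h_1^2-2(\alpha_1+\alpha_2)-2(\beta_1-\beta_2)h_1\le-1.
\]
\end{example}

We next show that Theorem \ref{dual}(b) needs a polyhedral cone. We use Klee's theorem \cite{Klee}: a compact convex body of dimension at least two is a polytope if all its planar sections through a fixed interior point are polygons.

\begin{theorem}[failure for every nonpolyhedral cone]\label{failure}
Let $K$ be a pointed closed convex cone with nonempty interior that is not polyhedral. There is a problem with constraints \eqref{sys}, where $C=K\times\R_+$ and $D=K$, such that:
\begin{itemize}
\item[(i)] $\phi,\varphi$ are linear and satisfy Robinson's constraint qualification, and $f$ is a convex--concave quadratic;
\item[(ii)] $\eta<0$ and $(P_1)$ holds;
\item[(iii)] $\max_{y\in Y(x)}f(x,y)<0$ for points $x\in X$ arbitrarily near $0$. In particular, the origin is not a local minimax point.
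\end{itemize}
\end{theorem}
\begin{proof}
Apply Klee's theorem to a compact base of $K$. It gives a three-dimensional subspace $E$ meeting $\operatorname{int}K$ such that $K_3:=K\cap E$ is the cone over $B\times\{1\}$, where $B\subset\R^2$ is a compact convex body with infinitely many extreme points. Choose coordinates $(b,a)$ in this plane so that $(0,0)$ is a limit of extreme points with $a>0$, and $(b_0,0)\in\operatorname{int}B$ for some $b_0>0$.

The convex function $\psi(a):=\inf\{b\mid(b,a)\in B\}$ is finite near $0$, and $\psi(0)=0$. After a shear its right derivative satisfies $\psi'_+(0)=0$, so $\psi\ge0$. Extreme points near the origin lie on the graph of $\psi$, so $\psi$ is not linear on any interval $[0,a]$. Consequently
\begin{equation}\label{strict}
2\psi(a/2)<\psi(a)\qquad\text{for all }a>0\text{ with }\psi(a)<\infty.
\end{equation}
Identify $E$ with $\R^3$ in these coordinates, and put
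\begin{gather*}
X:=\{x\in\R^3\mid x\in K_3,\ x_2\ge0\},\qquad Y(x):=\{y\in\R^2\mid(y_1,x_2,y_2)\in K_3\},\\
f(x,y):=x_1-y_1+\tfrac12x_3^2-y_2^2.
\end{gather*}

(i) The point $(b_0,0,1)$ lies in $\operatorname{int}K$, and so do nearby points with positive second coordinate. This gives both constraint qualifications.

(ii) On $Y(0)$ we have $y_1\ge0$, so $f(0,y)\le-\|y\|^2$ near $0$ and $\eta<0$. Let $u\in T_X=X$ be a unit vector. Then $u_3>0$; put $a:=u_2/u_3$. If $u\ne(0,0,1)$, take $h:=(2u_3\psi(a/2),2u_3)\in DY(u)$. We have $0\le h_1<u_1$, by \eqref{strict} if $a>0$ and directly if $a=0$. So $\|h\|\le2$ and $\nabla f^T(u,h)>0$.

If $u=(0,0,1)$, take $h=0$. Every $w\in T^2_X(u)$ has $w_1,w_2\ge0$. Any $\beta\in\Lambda$ acts on $E$ as a linear form $(-1,\beta_2,0)$. Since $\beta\in K^\circ$, we have $\beta_2a\le\psi(a)$ for small $a>0$, so $\beta_2\le0$. The expression in $(P_1)$ equals $w_1-\beta_2w_2+1\ge1$.

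(iii) For small $a>0$ put $\lambda:=\psi'_+(a)$ and $t:=\frac12(a\lambda-\psi(a))$. By \eqref{strict} and convexity, $t>0$. Also $t\to0$ as $a\downarrow0$. Let $x:=t(\psi(a),a,1)\in X$. Every $y\in Y(x)$ has $y_2>0$, and the subgradient inequality gives
\[
y_1\ge y_2\psi(ta/y_2)\ge y_2\psi(a)+\lambda(ta-ay_2)=\lambda ta-2ty_2.
\]
Therefore
\[
f(x,y)\le-2t^2+2ty_2+\tfrac12t^2-y_2^2=-(y_2-t)^2-\tfrac12t^2\le-\tfrac12t^2.\qedhere
\]
\end{proof}

For semidefinite constraints the same computation applies with $\psi(a)=a^2$, the same objective, and
\[
\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}y_1&x_2\\x_2&y_2\end{pmatrix}\succeq0.
\]
The inner multiplier is then unique, and the descent arc is $x=(2t^2,\sqrt2\,t^{3/2},t)$. The only critical unit direction is $u=(0,0,1)$. For it, the quantity in the sufficient condition of \cite[Theorem 4.2]{MY} equals $1$ at $h=0$. So the regularity hypotheses of that theorem cannot simply be deleted: the condition itself has to change.

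We now give a condition that is exact for all cones. Let $f,\phi,\varphi$ be Lipschitz near the origin and twice semidifferentiable there, and keep $M\ge c\ell$ fixed.
\begin{itemize}
\item[$(Q_\mu)$] There are $\kappa,\rho>0$ with the following property. For every unit $u\in\R^n$ and every continuous map $b:\kappa\B\to D^\circ\cap M\B$, there are $\alpha\in C^\circ\cap\kappa\B$, responses $h^1,h^2\in\kappa\B$ and weights $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$ such that, writing $L_i:=L(\alpha,b(h^i))$,
\[
\sum_{i=1}^2\lambda_i\,\dd L_i(u,h^i)\ge0,\qquad
\sum_{i=1}^2\lambda_i\big[\dd^2L_i(u,h^i)+\rho\,\dd L_i(u,h^i)\big]\ge\mu.
\]
\end{itemize}
This condition involves only the first two semiderivatives of the data at the origin, and contains no limits or arcs.

\begin{theorem}[arbitrary cones]\label{two}
Let $C,D$ be closed convex cones, and let $f,\phi,\varphi$ be Lipschitz near the origin and twice semidifferentiable there. Then $\gamma=\sup\{\mu\mid(Q_\mu)\text{ holds}\}$. In particular:
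\begin{itemize}
\item[(a)] At a calm local minimax point, $\eta\le0$ and $(Q_\mu)$ holds for all $\mu<0$.
\item[(b)] Second-order growth holds if and only if $\eta<0$ and $(Q_\mu)$ holds for some $\mu>0$.
\end{itemize}
If $f,\varphi$ are $C^2$ and $\nabla^2_{yy}L_{\max}(\beta)\preceq0$ for all $\beta\in D^\circ$, these statements remain true when $(Q_\mu)$ is restricted to constant maps $b$ and to $h^1=h^2$.
\end{theorem}
\begin{proof}
Let $h,\alpha,\beta$ range over $\kappa\B$, $C^\circ\cap\kappa\B$ and $D^\circ\cap M\B$, respectively. By \eqref{support}, $P+\kappa r=\max_\alpha\min_\beta L(\alpha,\beta)$. Put $(x,y)=t(u,h)$ with $\|u\|=1$, and $s=2/t$. Then
\[
2L(\alpha,\beta)(x,y)/t^2=H_s+o(1),\qquad H_s:=s\,\dd L(\alpha,\beta)(u,h)+\dd^2L(\alpha,\beta)(u,h),
\]
uniformly in $u,h,\alpha,\beta$. Lemma \ref{pen}(ii) gives
\begin{equation}\label{gam}
\gamma=\sup_{\kappa,\rho>0}\ \inf_{\|u\|=1}\ \inf_{s\ge\rho}\ \max_{h,\alpha}\min_\beta H_s.
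\end{equation}

Fix $\kappa,\rho,u$. For given $s$, the only part of $H_s$ that depends on $\beta$ is $-\langle\beta,v(h)\rangle$, where $v(h):=s\,\dd\varphi(u,h)+\dd^2\varphi(u,h)$. The projection of $v(h)/\varepsilon$ onto $D^\circ\cap M\B$ is continuous in $h$ and minimizes this part up to $\varepsilon M^2/2$. Hence
\begin{equation}\label{sel}
\max_{h,\alpha}\min_\beta H_s=\inf_{b\text{ continuous}}\ \max_{h,\alpha}H_s\big|_{\beta=b(h)}.
\end{equation}

The infima over $s$ and $b$ commute, so we fix $b$ and eliminate $s$. Let $Z\subset\R^2$ be the set of pairs $(\dd L,\ \dd^2L+\rho\,\dd L)$, evaluated at $(u,h)$ with multipliers $(\alpha,b(h))$, as $h$ and $\alpha$ vary. It is compact and connected. By the minimax theorem,
\[
\inf_{s\ge\rho}\ \max_{(p,q)\in\conv Z}\{(s-\rho)p+q\}=\sup\{q\mid(p,q)\in\conv Z,\ p\ge0\},
\]
and the supremum is attained when finite. Every point of the convex hull of a connected planar set is a convex combination of two points of that set \cite[Theorem 2.29]{RW}. The two corresponding values of $\alpha$ can be replaced by their weighted mean, because $\alpha$ enters linearly through a term independent of $h$. Thus, for fixed $\kappa,\rho$, the expression under the supremum in \eqref{gam} is at least $\mu$ exactly when $(Q_\mu)$ holds with these constants. This proves the formula for $\gamma$, and (a) and (b) follow.

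Under the last hypothesis of the theorem, $H_s$ is concave in $(h,\alpha)$ and affine in $\beta$. The minimax theorem then gives \eqref{sel} with constant maps $b$. For constant $b$, the function $\dd L$ is affine in $h$ and $\dd^2L$ is concave in $h$. So both responses may be replaced by $\lambda_1h^1+\lambda_2h^2$.
\end{proof}

Neither simplification is valid in general. First take $X=\R^2$, $Y(x)=\R$ and
\[
f(x,y)=\max\{-|x_2|,\min\{y,|x_2|\}\}-\|x\|^2+4\|x\|\max\{-y,0\}.
\]
The responses $h=\pm1$ with equal weights verify $(Q_2)$. If $u_2\ne0$, a single response with $\dd f(u,h)\ge0$ must have $h\ge0$. It gives $\dd^2f+\rho\,\dd f\le-2+\rho|u_2|$, which is negative for small $u_2$. Second, take $X=\R$, $f=y^2-x^2$, $\varphi=y$ and $D=\{0\}$. Then $\gamma=-2$, but for each constant $b$ one of the responses $h=\pm2$ satisfies both inequalities of $(Q_6)$.

\section{Concluding Remarks}\label{end}
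Under error bounds for the constraints, we have characterized second-order growth at calm local minimax points with coupled conic constraints. Parabolic arcs decide the question when one of the two cones is polyhedral. Otherwise they can miss descent at an intermediate scale, and condition $(Q_\mu)$ takes their place. Theorem \ref{failure} uses the same cone for both players. We have not determined for which pairs of different nonpolyhedral cones the parabolic test remains exact.

\begin{thebibliography}{99}
\bibitem{BZ} Ben-Tal A. and Zowe J., 1982. A unified theory of first and second order conditions for extremum problems in topological vector spaces. Mathematical Programming Study, 19, pp. 39--76.
\bibitem{BCS} Bonnans J.F., Cominetti R. and Shapiro A., 1999. Second order optimality conditions based on parabolic second order tangent sets. SIAM Journal on Optimization, 9, pp. 466--492.
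\bibitem{BS} Bonnans J.F. and Shapiro A., 2000. Perturbation Analysis of Optimization Problems. Springer, New York.
\bibitem{Cl} Clarke F.H., 1983. Optimization and Nonsmooth Analysis. Wiley, New York.
\bibitem{DZ} Dai Y.H. and Zhang L., 2020. Optimality conditions for constrained minimax optimization. CSIAM Transactions on Applied Mathematics, 1, pp. 296--315.
\bibitem{JC} Jiang J. and Chen X., 2023. Optimality conditions for nonsmooth nonconvex-nonconcave min-max problems and generative adversarial networks. SIAM Journal on Mathematics of Data Science, 5, pp. 693--722.
\bibitem{JNJ} Jin C., Netrapalli P. and Jordan M.I., 2020. What is local optimality in nonconvex-nonconcave minimax optimization? International Conference on Machine Learning.
\bibitem{KP} Khatana B. and Panda G., 2026. Second-order optimality conditions for bilevel optimization problems using parabolic directional derivatives. Optimization Online.
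\bibitem{Klee} Klee V., 1959. Some characterizations of convex polyhedra. Acta Mathematica, 102, pp. 79--107.
\bibitem{LXZ} Liu X., Xu M. and Zhang L., 2025. Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. arXiv:2511.02439.
\bibitem{MYYZ} Ma X., Yao W., Ye J.J. and Zhang J., 2025. Calm local optimality for nonconvex-nonconcave minimax problems. Set-Valued and Variational Analysis, 33, article 13.
\bibitem{MY} Ma X. and Ye J.J., 2025. Calm local optimality for couple-constrained minimax problems. arXiv:2510.03861, version of October 2025.
\bibitem{MZ} Mehlitz P. and Zemkoho A.B., 2021. Sufficient optimality conditions in bilevel programming. Mathematics of Operations Research, 46, pp. 1573--1598.
\bibitem{RW} Rockafellar R.T. and Wets R.J.-B., 1998. Variational Analysis. Springer, Berlin.
\bibitem{RS} R\"uckmann J.-J. and Shapiro A., 2001. Second-order optimality conditions in generalized semi-infinite programming. Set-Valued Analysis, 9, pp. 169--186.
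\bibitem{Sch} Scholtes S., 2012. Introduction to Piecewise Differentiable Equations. Springer, New York.
\bibitem{Sion} Sion M., 1958. On general minimax theorems. Pacific Journal of Mathematics, 8, pp. 171--176.
\bibitem{THZ} Tsaknakis I., Hong M. and Zhang S., 2023. Minimax problems with coupled linear constraints: computational complexity and duality. SIAM Journal on Optimization, 33, pp. 2675--2702.
\end{thebibliography}
\end{document}
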